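\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\LL{\mathcal{L}}
\newcommand\EE{\mathcal{E}}
\newcommand\one{\mathbf{1}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\hgt}{ht}

\title{False convergence of Q-learning for discrete-time Markovian jump linear systems: How long the controller gain can stall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Q-learning algorithm of Badfar and Tavassoli for Markovian jump linear systems (MJLSs) needs no initial stabilizing gain, and it stops when successive gains are close. This paper bounds how long the algorithm can appear to have converged while its gain does not even stabilize the plant. We take the regressions to be exact, the weights positive definite and the initial kernel zero. For stabilizable plants with $N\ge2$ modes and $n\ge2$ states, put $\nu=n(n+1)/2$. The gain can remain exactly at a non-stabilizing value for $(N-1)\nu+2$ iterations, whereas a gain that persists for more than $N\nu-n+1$ iterations is optimal. These bounds coincide for $n=2$, and their ratio tends to one as $N$ grows. We then consider null controllable plants with identity weights, at most $n$ inputs and integer coefficients of magnitude at most three. For $N\ge2$, $n\ge3$ and large $Nn$, the worst-case number of iterations before the gain stabilizes is $2^{2^{\Theta(Nn)}}$. In the meantime, the gain can stay constant to doubly exponential accuracy for doubly exponentially many iterations. For $N=1$ or $n\le2$, the number of iterations is at most exponential in a polynomial of $Nn$.
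\end{abstract}

\section{Introduction}
A Markovian jump linear system switches among finitely many linear models according to a Markov chain. Its optimal quadratic regulator is determined by coupled algebraic Riccati equations \citep{costa}. In \cite{bt}, the authors compute this regulator from input-state data by Q-learning. They prove that the gains converge without an initial stabilizing policy, and their Algorithm~1 terminates when two successive gains differ by at most a tolerance. Stability is proved for the limiting gain. It is natural to try to strengthen this result with a moderate bound on the number of iterations, or with a guarantee for the gain actually returned.

Several works address the termination of value iteration. In \cite{lr}, the authors obtain geometric convergence at a rate set by the ratio of the optimal cost to the stage cost. In \cite{granzotto}, the authors give stability and near-optimality guarantees for stop conditions on successive value functions. Such bounds involve system-dependent constants, and they do not cover a test on the gains. For a single mode, recursions for the increments of the Riccati iteration are classical \citep{morf}, as are its constant directions \citep{rappaport}. For finite Markov decision processes, \cite{balaji} show that computing the action chosen by value iteration at a horizon given in binary is EXPTIME-complete.

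Other works construct plants that are hard to control. In \cite{tsiamis} and \cite{zeng}, learning to stabilize a time-invariant plant from noisy data takes exponentially many samples. Doubly exponential numbers occur in Khachiyan's semidefinite program \citep[see][]{pataki} and in static output feedback gains \citep{ahmadi,liu}. A large gain, however, does not by itself force comparably many iterations, since the Riccati iterates may grow geometrically.

The objective of this paper is to find how far the guarantee of \cite{bt} can be strengthened. The contributions are as follows, for exact regressions, positive definite weights and zero initialization. First, we determine the longest exact stall of the gain up to an additive term independent of $N$, and exactly for $n=2$. For $N,n\ge2$ it has order $Nn^2$, whereas for one mode it is at most $n$. The lower bound comes from a stronger fact: for that many iterations, the gain can follow any prescribed curve along a fixed direction without stabilizing the plant. Second, for null controllable plants with small integer coefficients and identity weights, we prove that the worst-case time to reach a stabilizing gain is $2^{2^{\Theta(Nn)}}$ when $N\ge2$, $n\ge3$ and $Nn$ is large. On these plants a test on the gain increments is unsound unless its tolerance is doubly exponentially small or it waits doubly exponentially long. Two modes, or three states and one input, suffice for this behavior. One mode or two states do not.

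Section~\ref{s:back} states the problem. Section~\ref{s:exact} treats exact stalls, and Section~\ref{s:approx} treats positive tolerances and the iteration count. Section~\ref{s:num} gives an example that can be checked by hand, and Section~\ref{s:con} concludes.

\medskip
\noindent\textbf{Notation:} An $N$-matrix is a tuple $X=(X_1,\dots,X_N)$. Inequalities between symmetric $N$-matrices hold in the semidefinite order for each component. The symmetric $n\times n$ matrices form a space of dimension $\nu=n(n+1)/2$. The vector of ones is $\one$, and $\|\cdot\|$ is the Euclidean or spectral norm.

\section{Background and problem statement}\label{s:back}
This section recalls the plant and the algorithm, and defines the quantities to be bounded.

\subsection{System description}
Consider
\[
x_{k+1}=A_{\theta_k}x_k+B_{\theta_k}u_k,\qquad x_k\in\R^n,\quad u_k\in\R^m,
\]
where $\theta_k\in\{1,\dots,N\}$ is a Markov chain with transition probabilities $p_{il}$. The stage cost is $x_k^TQ_{\theta_k}x_k+u_k^TR_{\theta_k}u_k$. A causal input $u_k$ may depend on the states and modes up to time $k$.

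\begin{definition}
A gain $K=(K_1,\dots,K_N)$ is \emph{stabilizing} if $u_k=-K_{\theta_k}x_k$ gives $\sum_k\E\|x_k\|^2<\infty$ for every $(x_0,\theta_0)$. The system is \emph{null controllable} if, for some $k$, causal inputs achieve $x_k=0$ almost surely from every $(x_0,\theta_0)$.
\end{definition}

\begin{assumption}\label{a:1}
The chain is irreducible and aperiodic, $Q>0$, $R>0$, and a stabilizing gain exists.
\end{assumption}

Define
\[
\EE_i(X)=\sum_lp_{il}X_l,\qquad
\LL_K(X)_i=(A_i-B_iK_i)^T\EE_i(X)(A_i-B_iK_i).
\]
The operator $\LL_K$ preserves the semidefinite order, and $\E\|x_k\|^2=x_0^T\LL_K^k(I)_{\theta_0}x_0$. Hence $K$ is stabilizing exactly when $\LL_K$ has spectral radius less than one.

\subsection{Q-learning algorithm}
Whenever its regression matrices have full column rank, Algorithm~1 of \cite{bt} produces
\begin{equation}\label{e:iter}
\begin{aligned}
H_i^{j+1}&=\begin{bmatrix}Q_i&0\\0&R_i\end{bmatrix}+[A_i\ B_i]^T\EE_i(P^j)[A_i\ B_i],\\
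K_i^{j+1}&=\big(R_i+B_i^T\EE_i(P^j)B_i\big)^{-1}B_i^T\EE_i(P^j)A_i,\\
P_i^{j+1}&=Q_i+(K_i^{j+1})^TR_iK_i^{j+1}+\LL_{K^{j+1}}(P^j)_i.
\end{aligned}
\end{equation}
We grant the rank condition and study this recursion, so none of the effects below is caused by poor data. As in the analysis and simulation of \cite{bt}, we take $P^0=0$, which gives $K^1=0$ and $P^1=Q$.

The form $H_i^j$ in $(x,u)$ is minimized by $u=-K_i^jx$, with value $x^TP_i^jx$. This value is the least expected $j$-step cost over causal inputs, so $P^j$ is nondecreasing. Under Assumption~\ref{a:1}, $K^j$ converges to the optimal gain, which is stabilizing \citep{costa,bt}.

\subsection{Problem statement}
Put $e_K^j=\max_i\|K_i^{j+1}-K_i^j\|$ for $j\ge1$. The stop condition with \emph{tolerance} $\varepsilon$ and \emph{patience} $w$ returns the current gain as soon as $w$ consecutive increments $e_K^j$ are at most $\varepsilon$. The condition in \cite{bt} has patience one.

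\begin{definition}
A \emph{stall of length $w$} is a run $K^{a+1}=\dots=K^{a+w}\ne K^{a+w+1}$. The greatest length of a stall under Assumption~\ref{a:1}, with $N$ modes and $n$ states, is denoted by $w^*(N,n)$.
\end{definition}

Thus $w^*$ is the least patience that always returns the optimal gain when the condition is met with $\varepsilon=0$. For positive tolerances and iteration counts, the size of the coefficients must also be restricted.

\begin{definition}
The class $\mathcal C(N,n)$ consists of the null controllable systems with at most $N$ modes, at most $n$ states, at most $n$ inputs, an irreducible aperiodic chain, $Q_i=I$, $R_i=I$, and integer entries of magnitude at most $3$ in $A_i$ and $B_i$. The supremum over this class of the first $j$ for which $K^j$ is stabilizing is denoted by $\tau(N,n)$.
\end{definition}

The problem is to determine $w^*$ and $\tau$.

\section{Exact stalls for MJLS}\label{s:exact}
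We first bound the length of a stall. We then construct plants that nearly attain the bound.

\subsection{Upper bound on the stall length}

\begin{theorem}\label{t:upper}
Every stall has length at most $N\nu-n+1$. If $N=1$, it has length at most $n$.
\end{theorem}

\begin{proof}
Let $K^{a+1}=\dots=K^{a+w}=K\ne K^{a+w+1}$. Put $\bar A_i=A_i-B_iK_i$ and $G(X)_i=B_i^T\EE_i(X)\bar A_i$. By \eqref{e:iter}, $K^{j+1}=K$ if and only if $G(P^j)_i=R_iK_i$ for all $i$. With $\Delta=P^{a+1}-P^a$, we also have $P^{a+t+1}-P^{a+t}=\LL_K^t\Delta$ for $0\le t\le w-1$. Therefore
\[
G(\LL_K^t\Delta)=0\quad(0\le t\le w-2),\qquad G(\LL_K^{w-1}\Delta)\ne0.
\]
The $w$ elements $\LL_K^t\Delta$, $0\le t\le w-1$, are linearly independent. Otherwise an initial segment of them would span an invariant subspace of $\ker G$ containing them all. The first $w-1$ lie in $\ker G$, and the last $w-1$ lie in $\im\LL_K$.

If some $\bar A_i$ is singular, then $\dim\im\LL_K\le N\nu-n$. Otherwise, choose a nonzero column $b$ of some $B_i$. The map $X\mapsto b^T\EE_i(X)\bar A_i$ has rank $n$, so $\dim\ker G\le N\nu-n$. In both cases $w-1\le N\nu-n$.

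For $N=1$ we have $G(\LL_K^t\Delta)=(\bar A^tB)^T\Delta\bar A^{t+1}$. If this vanishes for all $t<n$, the Cayley--Hamilton theorem applied to the left factor shows that it vanishes for all $t$. Hence $w\le n$.
\end{proof}

\subsection{Plants with a prescribed gain sequence}
Let $N,n\ge2$. Let $\lambda_1<\dots<\lambda_n$ be primes, and put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $\mu_{ac}=\lambda_a\lambda_c/2$. Distinct unordered pairs $\{a,c\}$ give distinct $\mu_{ac}$, the largest being $\mu_{nn}$. Consider the single-input system
\begin{equation}\label{e:plant}
\begin{aligned}
&A_i=\Lambda,&&B_i=0,&&p_{ii}=p_{i,i+1}=\tfrac12\qquad(i<N),\\
&A_N=\alpha\one\one^T,&&B_N=b,&&p_{N1}=1,
\end{aligned}
\end{equation}
where $\alpha>0$ and $b\in\R^n$ are to be chosen. Its chain is irreducible and aperiodic. The operator $\LL=\LL_0$ of the zero gain is
\[
\LL(X)_i=\tfrac12\Lambda(X_i+X_{i+1})\Lambda\quad(i<N),\qquad
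\LL(X)_N=\alpha^2(\one^TX_1\one)\one\one^T.
\]
Its kernel is given by $X_{i+1}=-X_i$ and $\one^TX_1\one=0$, and has dimension $\nu-1$. Counting dimensions, $\im\LL=\{X:X_N\in\R\one\one^T\}$. These two subspaces meet only in zero, so they are complementary.

Define a linear functional $f_b$, an $N$-matrix $X(z)$ and a vector $\varphi(z)$ by
\[
f_b(X)=b^TX_1\one,\qquad
[X_i(z)]_{ac}=\Big(\frac{\mu_{ac}}{z-\mu_{ac}}\Big)^{N-i},\qquad
\varphi(z)=\frac{X_1(z)\one}{z}.
\]
Then $X_N(z)=\one\one^T$, and $\LL(X(z))_i=zX_i(z)$ for $i<N$. For real $z>\mu_{nn}$, the matrix $X_{N-1}(z)=\sum_{k\ge1}(2z)^{-k}\Lambda^k\one\one^T\Lambda^k$ is positive definite by the Vandermonde determinant. By the Schur product theorem, so is every $X_i(z)$ with $i<N$.

\begin{lemma}\label{l:inj}
There is $\rho>\mu_{nn}$ such that the only complex solution of $\varphi(z)=\varphi(\rho)$ is $z=\rho$.
\end{lemma}

\begin{proof}
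The component $\varphi_a$ vanishes at infinity, and its poles are exactly $0,\mu_{a1},\dots,\mu_{an}$. Suppose that $\rho_k\downarrow\mu_{nn}$, $z_k\ne\rho_k$ and $\varphi(z_k)=\varphi(\rho_k)$. Since $\varphi_n(z_k)\to\infty$, a subsequence of $z_k$ tends to a pole of $\varphi_n$. For $a<n$ the values $\varphi_a(z_k)$ stay bounded, which excludes the poles $0$ and $\mu_{an}$. Thus the subsequence tends to $\mu_{nn}$. But $\varphi_1$ is analytic at $\mu_{nn}$ with negative derivative, so it is injective nearby. This is a contradiction.
\end{proof}

Fix such a $\rho$ and set $\alpha^{-2}=\one^T\varphi(\rho)$, so that $\LL X(\rho)=\rho X(\rho)$. Put $w=(N-1)\nu+2$.

\begin{lemma}\label{l:obs}
There are $b\in\R^n$ and $\bar Q>0$ such that the functionals $f_b\LL^t$, $0\le t\le w-2$, are linearly independent and vanish at $\bar Q$, while $f_b(X(\rho))\ne0$.
\end{lemma}

\begin{proof}
Let $\LL X=zX$ with $z\ne0$ and $X\ne0$, over the complex numbers. Then
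\begin{equation}\label{e:eig}
(z-\mu_{ac})[X_i]_{ac}=\mu_{ac}[X_{i+1}]_{ac}\quad(i<N),\qquad
zX_N=\alpha^2(\one^TX_1\one)\one\one^T.
\end{equation}
Suppose $X_N=0$. The first equations leave at most the entries $[X_1]_{ac}=[X_1]_{ca}$ with $\mu_{ac}=z$ nonzero, and the last equation makes these zero too. So $X_N\ne0$. Now \eqref{e:eig} shows that $z$ is none of the $\mu_{ac}$, that $X$ is a multiple of $X(z)$, and that $\one^T\varphi(z)=\alpha^{-2}$.

By the last identity and Lemma~\ref{l:inj}, $\varphi(z)$ is not parallel to $\varphi(\rho)$ for any eigenvalue $z\notin\{0,\rho\}$. We can therefore choose a real $b_0\ne0$ with $b_0^T\varphi(\rho)=0$ and $b_0^T\varphi(z)\ne0$ for all these eigenvalues. Note that $b_0$ is not parallel to $\one$.

Let $\mathcal U$ be the largest $\LL$-invariant subspace of $\ker f_{b_0}$. It is the direct sum of its intersections with $\ker\LL$ and $\im\LL$. The first has dimension $\nu-2$, since $b_0$ and $\one$ are independent. On the second, the only eigenvalue is $\rho$. Every element of $\im\LL$ lies between two multiples of $X(\rho)$, so the powers of $\LL/\rho$ are bounded there and $\rho$ has no nontrivial Jordan block. The second intersection is thus the line through $X(\rho)$.

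It follows that $\dim\mathcal U=\nu-1$. The functionals $f_{b_0}\LL^t$ therefore span a space of dimension $N\nu-(\nu-1)=w-1$, and the first $w-1$ of them are independent.

The $N$-matrix $Z_i=(-1)^{N-i}(I-\one\one^T/n)$ belongs to $\mathcal U$, and $X(\rho)+\sigma Z>0$ for small $\sigma>0$. Hence $\mathcal U$ contains a positive definite element. Finally, take $b=b_0+\delta\one$ with $\delta\ne0$ small. The $w-1$ functionals remain independent, so their common kernel varies continuously and still contains some $\bar Q>0$. Moreover, $f_b(X(\rho))=\delta\one^TX_1(\rho)\one\ne0$.
\end{proof}

The next statement is modeled on the theorem of \cite{gps} that any nonincreasing residual curve can occur in the GMRES method.

\begin{theorem}\label{t:curve}
Let $N,n\ge2$ and $w=(N-1)\nu+2$. Let $k_1=0$, and let $k_2,\dots,k_w$ be arbitrary real numbers. There are a single-input system and weights satisfying Assumption~\ref{a:1} for which
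\[
K_i^j=0\quad(i<N),\qquad K_N^j=k_j\one^T,\qquad 1\le j\le w,
\]
and none of $K^1,\dots,K^w$ is stabilizing.
\end{theorem}

\begin{proof}
Take \eqref{e:plant} with $b$ from Lemma~\ref{l:obs} and $R_i=1$. The gain $K_N=k\one^T$ replaces $A_N$ by $y\one^T$, where $y=\alpha\one-kb$. We have
\[
y^TX_1(\rho)y=\rho-2\alpha kf_b(X(\rho))+O(k^2),
\]
which is less than $\rho$ for a suitable small $k$. By continuity, $y^TX_1(\rho')y\le\rho'$ for some $\rho'\in(\mu_{nn},\rho)$. Thus $\LL_KX(\rho')\le\rho'X(\rho')$. Since $\LL_K(I)$ is at most a multiple of $X(\rho')$, the spectral radius of $\LL_K$ is at most $\rho'$.

Multiply every $A_i$ by $s>0$, where $s^2\rho'<1<s^2\rho$. The new system is stabilized by $sK$. Its open-loop operator $s^2\LL$ has spectral radius greater than one, so no gain in some neighborhood of zero is stabilizing.

Run \eqref{e:iter} on this system with a variable weight $Q>0$. The gains vanish for $i<N$, and $K_N^{j+1}=\kappa_{j+1}(Q)\one^T$, where
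\[
\kappa_{j+1}(Q)=\frac{s\alpha f_b(P^j)}{1+b^TP_1^jb}.
\]
At $Q=\bar Q$, induction and Lemma~\ref{l:obs} give $K^j=0$ and $P^j=\sum_{t<j}(s^2\LL)^t\bar Q$ for $j\le w$. The nonlinear term of the Riccati recursion is quadratic in $f_b(P^j)$, so its derivative vanishes along these iterations. Consequently, the derivative of $\kappa_{j+1}$ at $\bar Q$ is a positive multiple of $\sum_{t<j}s^{2t}f_b\LL^t$ for $1\le j\le w-1$. These derivatives are linearly independent.

By the implicit function theorem, for every small $\sigma>0$ there is $Q>0$ with $\kappa_j(Q)=\sigma k_j$ for $2\le j\le w$. If $\sigma$ is small enough, none of these gains is stabilizing. Replace $b$ by $\sigma b$ and $R_N$ by $\sigma^2$. This divides the gains by $\sigma$ and changes neither $P^j$ nor the closed-loop matrices.
\end{proof}

\begin{corollary}\label{c:stall}
For $N,n\ge2$,
\[
(N-1)\nu+2\le w^*(N,n)\le N\nu-n+1.
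\]
In particular, $w^*(N,2)=3N-1$.
\end{corollary}

\begin{proof}
Take all $k_j=0$ in Theorem~\ref{t:curve}. The gain must eventually change, because its limit is stabilizing. The upper bound is Theorem~\ref{t:upper}.
\end{proof}

\begin{remark}
The weights in Theorem~\ref{t:curve} are tailored to the plant, and one mode is singular. A singular mode is necessary for exact repetition when $Q>0$ and $B\ne0$. Indeed, if all $A_i$ are invertible, so are the matrices $A_i-B_iK_i^{j+1}=(I+B_iR_i^{-1}B_i^T\EE_i(P^j))^{-1}A_i$. The inequality $P^{j+2}-P^{j+1}\ge\LL_{K^{j+2}}(P^{j+1}-P^j)$ then makes every increment positive definite, and the map $G$ of Theorem~\ref{t:upper} cannot annihilate it. The next section uses invertible modes and identity weights.
\end{remark}

\section{Approximate stalls and the iteration count}\label{s:approx}
We now construct plants in $\mathcal C(N,n)$ on which every stabilizing gain is enormous, while a moderate input keeps the growth of the state extremely slow. The finite-horizon cost then gives no incentive to stabilize for a very long time. Afterwards we prove a matching upper bound.

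\subsection{Formulation of the bisection test}
A \emph{stage} is a step $\xi\mapsto F^{\pm}\xi+(0,1,0)^Tu$ in $\R^3$. The sign is a fresh fair coin, seen before $u$ is chosen. Thus the input freely sets the second coordinate. Put
\[
S\xi=(\xi_2,\xi_3,\xi_1)^T,\qquad C\xi=(\xi_3-3\xi_1,\xi_1,\xi_2)^T.
\]
A \emph{test of depth $d\ge1$} consists of $d$ bisection stages with $F^\pm=\gamma S^{\pm1}$, followed by a check stage with $F^\pm=C$. Each bisection stage has its own fixed $\gamma\in\{1,2\}$, and $\Gamma$ is the product of these factors. The \emph{end values} $(v_-,v_+)$ of the test are the initial $(\xi_1,\xi_3)$ if $d$ is even, and the initial $(\xi_3,\xi_1)$ if $d$ is odd. Its \emph{output} $o$ is the first coordinate after the check.

The test verifies a recurrence of length $2^d$ by repeatedly asking for a midpoint. This is the device of \cite{savitch}, with a coin choosing the half to be examined.

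\begin{lemma}\label{l:test}
Put $M=2^d$, $\eta=3^{-M}$ and $c=\Gamma\sqrt{8/(M(1-\eta^2))}$.
\begin{enumerate}
\item[(a)] There is a function $\omega$ of the bisection coins, with $\E\omega^2=1$, such that $\E[\omega o]=c(v_--\eta v_+)$ for every initial state and all deterministic causal input rules.
\item[(b)] Given $v_\pm$, the initial $\xi_2$ and the inputs can be chosen so that $\E o^2=c^2(v_--\eta v_+)^2$, the final state is $(o,0,0)^T$, and all coordinates before the check have magnitude at most $\Gamma\max(|v_-|,|v_+|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $v_0=v_-$ and $v_M=v_+$. After division by the accumulated factors $\gamma$, the state before a bisection stage has the form $(v_p,v_{(p+q)/2},v_q)$, where $p$ and $q$ are the ends of a dyadic subinterval of $[0,M]$. The matrices $S$ and $S^{-1}$ select its two halves and reverse the orientation. The input then supplies the value at the new midpoint.

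Each integer strictly between $0$ and $M$ is the midpoint of exactly one such interval. Hence the initial state and the input rule define a sequence $v_0,\dots,v_M$. Every sequence with the given ends can be realized by choosing the initial $\xi_2$ and the inputs. By the parity convention,
\[
o=\Gamma(v_\ell-3v_{\ell-1}),
\]
where $\ell$ is determined by the bisection coins and is uniform on $\{1,\dots,M\}$.

Take $\omega=-3^{-\ell}\sqrt{8M/(1-\eta^2)}$. Part (a) follows from
\[
\sum_{i=1}^M9^{-i}=\frac{1-\eta^2}{8},\qquad
\sum_{i=1}^M3^{-i}(v_i-3v_{i-1})=\eta v_M-v_0.
\]

For (b), choose the sequence with the given ends for which $v_i-3v_{i-1}$ is proportional to $3^{-i}$. Then $o$ is a constant multiple of $\omega$, so (a) gives its second moment. The sequence satisfies $10v_i=3(v_{i-1}+v_{i+1})$, so $|v_i|$ attains its maximum at an end. Finally, set the second coordinate to zero in the last bisection stage and in the check. This does not affect $o$.
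\end{proof}

\subsection{Construction of the plant}
Let $q$ and $r$ be odd positive integers such that $T=qr$ is larger than a suitable absolute constant. Choose an even $d'$ with $T/3\le d'<T/3+2$, and put $d=T-4-d'$. Then $d$ is odd and $d-d'>T/3-8$. A \emph{period} consists of the following $T$ stages, numbered $0,\dots,T-1$:
\begin{enumerate}
\item one stage with $F^\pm=S$;
\item a long test of depth $d$, with constants $\Gamma,\eta,c$;
\item one stage with $F^+\xi=(\xi_1,\xi_3,\xi_2)^T$ and $F^-\xi=(\xi_2,\xi_3,-\xi_1)^T$;
\item a short test of depth $d'$, with constants $\Gamma',\eta',c'$.
\end{enumerate}
If the state before item 1 has first two coordinates $(a,y)$, the long test has end values $(a,y)$. If the state before item 3 has first two coordinates $(a,y)$, the short test has end values $(a,y)$ or $(y,-a)$, according to the coin.

Give exactly $(d+d'-5)/2$ of the bisection stages the factor $\gamma=2$. Define
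\[
J=(\eta')^{-2}=9^{2^{d'}},\qquad g=cc'\sqrt{(1+1/J)/2}.
\]
The powers of two cancel, so that $g^2=(1+1/J)/\big((1-\eta^2)(1-1/J)\big)$. Since $\eta\le\eta'$,
\begin{equation}\label{e:g}
g\ge1+1/J,\qquad g^2\le1+4/J.
\end{equation}

The MJLS $\mathcal G_{q,r}$ has $r$ state blocks in $\R^3$, numbered $0,\dots,r-1$, with one input for each block. Its modes are $(t,\pm)$, where $t\in\{0,\dots,q-1\}$ is a clock. In mode $(t,\pm)$, block $h$ undergoes stage $hq+t$ with that sign. If $t=q-1$, the result is also moved to block $h+1$ modulo $r$. The clock then advances modulo $q$ and a new coin is drawn. Thus $r$ copies of the three-dimensional system run through the period with staggered phases.

If $q>1$, add a pause mode with $A=I$ and $B=0$, inserted once with probability $1/2$ between clock values $q-1$ and $0$. This makes the chain aperiodic. All $A_i$ are invertible, with integer entries of magnitude at most $3$. Also $\|A_i\|\le4$ and $\|B_i\|\le1$. Take $Q_i=I$ and $R_i=I$.

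The plant is null controllable. At the last stage of a period, the input of a copy can set $y=a/\eta$, where $a$ is the new first coordinate. By Lemma~\ref{l:test}(b), that copy can be brought to zero at the end of the next long test.

\subsection{Lower bound on the iteration count}
Three lemmas are needed. The first combines Lemma~\ref{l:test} with a characteristic polynomial argument of the kind used for time-invariant plants in \cite{tsiamis} and \cite{zeng}.

\begin{lemma}\label{l:large}
No gain with $\max_i\|K_i\|\le J$ stabilizes $\mathcal G_{q,r}$.
\end{lemma}

\begin{proof}
Suppose that such a gain exists. Let $\Psi$ be the product of the closed-loop matrices over $T$ non-pause steps, starting at clock $0$. Pauses contribute identity matrices, so $\Psi$ depends only on $T$ coins. The copy in block $0$ runs through one period and returns to block $0$.

For item 3, use the weight $\sqrt{2/(1+1/J)}$ when the coin is $+$, and $\eta'$ times this number when it is $-$. Let $\Omega$ be the product of this weight and the weights $\omega$ of the two tests. Then $\E\Omega^2=1$. We have
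\[
(a-\eta'y)+\eta'(y+\eta'a)=(1+1/J)a,
\]
so the value of $y$ chosen before item 3 cancels in the weighted mean of the short test. Apply Lemma~\ref{l:test}(a) to each test, conditionally on the earlier coins. It shows that the first row of $W=\E[\Omega\Psi]$ is
\[
g\,(1,-\eta,0,\dots,0).
\]

Successive periods are independent, so the Cauchy--Schwarz inequality gives $\|W^kx\|^2\le\E\|\Psi_k\cdots\Psi_1x\|^2$. The right side is summable by stability. Hence all eigenvalues of $W$ lie in the unit disk, and \eqref{e:g} gives $|\det(gI-W)|\ge J^{-3r}$.

On the other hand, the first row of $gI-W$ has norm $g\eta$, and $g+\|W\|\le2+(J+4)^T\le J^{2T}$. Hadamard's inequality gives $|\det(gI-W)|\le\eta J^{6rT}$. Thus $1/\eta\le J^{9T^2}$. But $1/\eta=J^{2^{d-d'-1}}$ and $d-d'>T/3-8$, which is a contradiction for large $T$.
\end{proof}

\begin{lemma}\label{l:cheap}
For $\mathcal G_{q,r}$ and $j\le J$, we have $P^j\le2^{5T+15}jI$.
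\end{lemma}

\begin{proof}
It suffices to give causal inputs with this cost. Costs add over the copies, so consider one copy with initial state $\xi^0$. Set its second coordinate to zero until the first end of a period that is preceded by at least two stages. This takes at most $T+1$ stages and keeps every coordinate at most $4^{T+1}\|\xi^0\|$ in magnitude. It ends at a state $(a,0,0)^T$.

From then on, use Lemma~\ref{l:test}(b) in every test. A period starting at $(a,0,0)^T$ ends at $(a^+,0,0)^T$, where
\[
\E[(a^+)^2\mid a]=c^2(c')^2\,\frac{1+(\eta')^2}{2}\,a^2=g^2a^2.
\]
During this period the coordinates have magnitude at most $16\Gamma\Gamma'|a|\le2^{T/2}|a|$, and the inputs at most three times that. The stage cost is therefore at most $12\cdot2^Ta^2$.

Hence each of the first $j$ stages has expected cost at most $12\cdot2^T16^{T+1}g^{2j}\|\xi^0\|^2$. During a pause we use zero input, and the state equals that of the next step. Pauses thus at most double the bound. Finally, \eqref{e:g} gives $g^{2j}\le\exp(4)<55$ for $j\le J$.
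\end{proof}

\begin{lemma}\label{l:var}
Consider any system with $N$ modes, $n$ states and identity weights. If $P^J\le pI$, then $\|K_i^j\|\le\sqrt p$ for $j\le J$, and
\[
\sum_{j=2}^{J-1}e_K^j\le2Nn\sqrt p\,\ln p.
\]
\end{lemma}

\begin{proof}
The first claim follows from $(K_i^j)^TK_i^j\le P_i^j$. For $j\ge2$ put $\delta_j=\sum_i\ln(\det P_i^j/\det P_i^{j-1})$. Monotonicity gives $P^{j-1}\le P^j\le\exp(\delta_j)P^{j-1}$, and hence $H^j\le H^{j+1}\le\exp(\delta_j)H^j$.

Fix a mode and a unit vector $x$. Put $z=(x,-K^jx)$, $z'=(x,-K^{j+1}x)$ and $\zeta=z-z'$. Optimality in the input gives $\zeta^TH^jz=\zeta^TH^{j+1}z'=0$. Therefore
\[
\zeta^TH^j\zeta\le\zeta^TH^{j+1}\zeta=\zeta^T(H^{j+1}-H^j)z
\le(\exp(\delta_j)-1)\sqrt{\zeta^TH^j\zeta}\,\sqrt{z^TH^jz}.
\]
Since $H^j\ge I$ and $z^TH^jz\le p$, we obtain $e_K^j\le(\exp(\delta_j)-1)\sqrt p$. If $\delta_j\le1$, this is at most $2\delta_j\sqrt p$. If $\delta_j>1$, the same bound follows from $e_K^j\le2\sqrt p$. Finally, $P^1=I$ gives $\sum_{j=2}^{J-1}\delta_j\le Nn\ln p$.
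\end{proof}

\begin{theorem}\label{t:lower}
There is an absolute constant $c_0>0$ with the following property. If $N\ge2$, $n\ge3$ and $Nn$ is sufficiently large, then there are a system in $\mathcal C(N,n)$ and integers $J\ge Y\ge2^{2^{c_0Nn}}$ such that:
\begin{enumerate}
\item[(a)] none of $K^1,\dots,K^J$ is stabilizing;
\item[(b)] some $Y$ consecutive increments among $e_K^2,\dots,e_K^{J-1}$ sum to at most $1/Y$.
\end{enumerate}
Hence every stop condition with tolerance at least $1/Y$ and patience at most $Y$ returns a gain that is not stabilizing. All $A_i$ are invertible, and all transition probabilities are multiples of $1/4$. For $n=3$ there is a single input, and for $N=2$ the modes are independent fair coins.
\end{theorem}

\begin{proof}
Let $r$ be the largest odd integer with $3r\le n$. Let $q$ be the largest odd integer with $2q+1\le N$, or $q=1$ if $N=2$. Then $\mathcal G_{q,r}\in\mathcal C(N,n)$ and $T=qr\ge Nn/63$.

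Since $J\ge9^{2^{T/3}}$, Lemma~\ref{l:cheap} gives $P^J\le J^{1.1}I$ for large $T$. Lemmas~\ref{l:var} and~\ref{l:large} now give (a).

The number of modes times the number of states is at most $9T$. By Lemma~\ref{l:var}, $\sum_{j=2}^{J-1}e_K^j\le J^{0.6}$ for large $T$. Put $Y=\lfloor J^{1/6}\rfloor$, which is at least $2^{2^{T/4}}$. The range of summation contains at least $J/(2Y)$ disjoint runs of length $Y$. One of them has sum at most $2YJ^{-0.4}\le1/Y$, which proves (b).
\end{proof}

\subsection{Matching upper bound}
The height $\hgt(V)\ge1$ of a rational subspace $V\subseteq\R^k$ is the covolume of the lattice $V\cap\mathbb Z^k$ in $V$, with $\hgt(\{0\})=1$. We use two facts from \cite[Chapter~I]{schmidt}:
\[
\hgt(V^\perp)=\hgt(V),\qquad\hgt(V\cap V')\le\hgt(V)\hgt(V').
\]
Also, if $F$ is an integer matrix and $\sigma_1,\dots,\sigma_l$ are the nonzero singular values of its restriction to $V$, then
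\begin{equation}\label{e:ht}
1\le\hgt(FV)\le\sigma_1\cdots\sigma_l\,\hgt(V).
\end{equation}
To see this, project $V\cap\mathbb Z^k$ orthogonally along $V\cap\ker F$. The resulting lattice has covolume $\hgt(V)/\hgt(V\cap\ker F)$. The matrix $F$ maps it onto a full-rank lattice of integer points in $FV$, multiplying the covolume by $\sigma_1\cdots\sigma_l$.

\begin{lemma}\label{l:height}
For every system in $\mathcal C(N,n)$ and every $j$, we have $P^j\le\kappa I$ with $\kappa=Nn(5n)^{2Nn+n2^{Nn+1}}$. If $N=1$ or $n\le2$, one may take $\kappa=Nn(5n)^{4N^2n^3}$.
\end{lemma}

\begin{proof}
Put $\beta=5n$, so that $\|[A_i\ B_i]\|\le\beta$, and let $\pi(x,u)=x$. Start with subspaces $V_i=\{0\}$, and define from their current values
\[
U_i=\bigcap_{l:\,p_{il}>0}V_l,\qquad Z_i=\{(x,u):A_ix+B_iu\in U_i\}.
\]
As long as possible, choose one $i$ with $\pi Z_i\ne V_i$ and replace $V_i$ by $\pi Z_i$. The subspaces only grow, so there are at most $Nn$ updates. At the end, induction on $k$ shows that $V_i$ contains every state that can be steered to zero in $k$ steps from mode $i$. By null controllability, every final $V_i$ is the whole space.

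Let $h_t$ be the height of the space $Z_i$ used in update $t$. Apply \eqref{e:ht} to $\pi$, whose singular values are at most one. It shows that the new $V_i$ has height at most $h_t$, and that each nonzero singular value of $\pi$ on $Z_i$ is at least $1/h_t$. Thus every $x$ in the new $V_i$ has a lift $(x,u)\in Z_i$ of norm at most $h_t\|x\|$.

Moreover, $Z_i^\perp=[A_i\ B_i]^TU_i^\perp$, so
\[
h_t\le\beta^n\hgt(U_i)\le\beta^nh_1\cdots h_{t-1}.
\]
It follows that $h_t\le\beta^{n2^{t-1}}$. If $N=1$ or $n\le2$, the intersection $U_i$ is zero or one of the $V_l$. In that case the same argument gives $h_t\le\beta^{nt}$.

Given a state in the subspace created at update $t$, apply the input from its lift. Whatever the next mode is, the next state is zero or lies in a subspace created for that mode at an earlier update. Its norm is at most $\beta h_t\|x\|$. So the state reaches zero within $Nn$ steps, at a total cost of at most $Nn\big(\beta^{Nn}\prod_th_t\big)^2\|x_0\|^2$. Both bounds follow.
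\end{proof}

\begin{theorem}\label{t:count}
For every system in $\mathcal C(N,n)$, the gain $K^{j+1}$ is stabilizing for all $j\ge\kappa\ln(2\kappa)$, with $\kappa$ as in Lemma~\ref{l:height}.
\end{theorem}

\begin{proof}
We use the convergence argument of \cite{lr}. The limit $P=\lim_jP^j\le\kappa I$ is a fixed point of \eqref{e:iter}. Suppose $P^j\ge aP$ with $0\le a\le1$. Splitting the stage cost into the fractions $1-a$ and $a$ gives
\[
P^{j+1}\ge(1-a)I+aP\ge\big(a+(1-a)/\kappa\big)P.
\]
By induction, $P-P^j\le\kappa(1-1/\kappa)^jI$. For the stated $j$ this implies $P^{j+1}-P^j\le I/2$, so $\LL_{K^{j+1}}(P^j)\le P^j-I/2$ by \eqref{e:iter}. Summing along the closed loop gives $\sum_k\E\|x_k\|^2\le2x_0^TP^j_{\theta_0}x_0$.
\end{proof}

Theorems~\ref{t:lower} and~\ref{t:count} together give the following result.

\begin{corollary}
For $N\ge2$, $n\ge3$ and $Nn$ sufficiently large, $\tau(N,n)=2^{2^{\Theta(Nn)}}$. If $N=1$ or $n\le2$, then $\log\tau(N,n)$ is bounded by a polynomial in $Nn$.
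\end{corollary}

\begin{remark}
The last step of the proof also shows that $P^{j+1}-P^j\le Q/2$ certifies the stability of $K^{j+1}$ for any $Q>0$. This test on values, of the type studied in \cite{granzotto}, uses only the learned kernels and can replace the test on gains. It cannot shorten the wait in Theorem~\ref{t:lower}, where none of the first $J$ gains is stabilizing.
\end{remark}

\section{Numerical example}\label{s:num}
The following exact computation illustrates Corollary~\ref{c:stall} for $N=n=2$. Let $s=\sqrt{2/5}$, $p_{11}=p_{12}=1/2$, $p_{21}=1$, $R_1=R_2=1$, and
\[
A_1=s\begin{bmatrix}1&1\\1&-1\end{bmatrix},\quad
A_2=s\begin{bmatrix}3&-1\\0&0\end{bmatrix},\quad
B_1=0,\quad B_2=\begin{bmatrix}0\\1\end{bmatrix},
\]
\[
Q_1=\begin{bmatrix}4&0\\0&1\end{bmatrix},\qquad
Q_2=\begin{bmatrix}15&-16\\-16&18\end{bmatrix}.
\]
The gain $K^{j+1}$ vanishes exactly when $P_1^j$ is diagonal. For $j=0,\dots,4$, the matrices $s^{-2j}(P_1^{j+1}-P_1^j)$ are
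\[
\begin{bmatrix}4&0\\0&1\end{bmatrix},\
\begin{bmatrix}3&0\\0&35\end{bmatrix},\
\begin{bmatrix}27&0\\0&51\end{bmatrix},\
\begin{bmatrix}45&0\\0&63\end{bmatrix},\
\begin{bmatrix}108&99\\99&270\end{bmatrix}.
\]
Hence $K^1=\dots=K^5=0\ne K^6$. This stall has the greatest possible length, $w^*(2,2)=5$.

Under the gain $K_2=ks[3\ \ {-1}]$, the mean square of $[3\ \ {-1}]x$ is multiplied between successive visits to mode $2$ by
\[
\frac{10(2-4k)^2+8(3+k)^2}{105}.
\]
This follows by summing over the geometric time spent in mode $1$, using $A_1^2=2s^2I$. The factor is $16/15$ for $k=0$ and $14/15$ for $k=1/2$. Since also $\|A_1\|<1$, the plant is stabilizable, while the gain repeated five times does not stabilize it.

\section{Conclusion}\label{s:con}
With exact regressions and zero initialization, Q-learning for MJLSs can appear to have converged long before it stabilizes the plant. Under Assumption~\ref{a:1} and for $N,n\ge2$, a patience of order $Nn^2$ is necessary and sufficient at zero tolerance. On null controllable plants with small integer coefficients and identity weights, the worst-case wait for a stabilizing gain is doubly exponential in $Nn$ for $N\ge2$ and $n\ge3$. Two questions remain open. One is to close the additive gap $(n+1)(n-2)/2$ in Corollary~\ref{c:stall}. The other is whether the upper bound $2^{2^{O(Nn)}}$ extends to plants that are only stabilizable, when the transition probabilities have bounded denominators.

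\end{document}
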